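# The Replica Symmetric Formula for Real Moments of Order Greater than One on Random Regular Factor Graphs with Positive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mori expressed the annealed free energy of a random regular factor graph ensemble as a maximum over fixed points of belief propagation. We extend this formula from $\mathbb E[Z]$ to $\mathbb E[Z^s]$ for every real $s>1$, for every strictly positive factor on a finite alphabet. The exponent is the maximum of the replica symmetric functional over those fixed points of a reweighted density evolution which are *endogenous*, meaning that on the infinite tree the spins determine the messages. No symmetry, convexity or high-temperature condition is needed. For integer $s$ the restriction to endogenous fixed points can be dropped. Hence the replica symmetric ansatz is exact for all integer moments of these models.

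## I. Introduction

The moments of the partition function $Z$ are the input of the replica method, and they control upper deviations of the free energy. Building on Vontobel's enumeration of types [2], Mori [1] showed that on random regular factor graphs the exponent of $\mathbb E[Z]$ is the largest Bethe value of a fixed point of belief propagation (BP). On the alphabet $\mathcal X^n$, the same theorem gives the $n$-th moment. Two further steps in [1] are heuristic: the optimal messages are assumed to be mixtures of product measures, and $n$ is then treated as a real number.

Later work found the constant factor of the first moment [3] and proved the Bethe formula for the quenched free energy of ferromagnetic Potts models [4]. The planted free energy, which is formally the derivative of the moments at $s=1$, was obtained under a convexity hypothesis [5]. For Sherrington–Kirkpatrick models with convex covariance, Talagrand computed the real moments, which are replica symmetric for $s\ge1$ [6], [7]. For spin glasses on random regular graphs, Parisi and Rizzo studied real moments nonrigorously [8]. We know of no published proof of a replica symmetric formula for real moments of general sparse models.

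Our main result justifies both heuristic steps for all real $s>1$ and all strictly positive factors on regular ensembles, with an explicit rule for selecting the fixed point.

The proof uses several existing ideas:

- pinning and cavity arguments [5], [9], [10];
- the annealed entropy, or $f$-invariant, of a process on a tree [11], [12];
- entropy relative to a random order [13];
- potential functions for spatially coupled density evolution [14].

The term "endogenous" is adapted from [15].

## II. Factor graph ensemble and reweighted density evolution

Fix $l,r\ge2$, a finite alphabet $\mathcal X$, a factor $f:\mathcal X^r\to(0,\infty)$ and a real $s>1$. There are $N$ variable nodes with $l$ numbered sockets each, and $lN/r$ factor nodes with $r$ numbered sockets each. The graph $G$ is a uniform matching between the two kinds of sockets, and
$$Z=\sum_{\boldsymbol x\in\mathcal X^N}\prod_a f(\boldsymbol x_{\partial a}).$$
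Limits are taken along $N$ with $r\mid lN$.

Let $T$ be the infinite $(l,r)$-regular factor tree, with a cyclic order of the edges at each node and a base edge $e=(v,a)$. The automorphisms preserving node types and cyclic orders act simply transitively on edges, and *invariance* refers to this group. The *side* of a directed edge $u\to w$ is the component of $u$ after the edge is deleted. A mark $D_a$ specifies which edge at the factor node $a$ is socket 1.

Each edge of $G$ determines a covering $T\to G$ sending $e$ to it. The *empirical law* of data on $G$ is the law of its pull-back at a uniform edge. It is invariant.

The BP equations for messages $M_{u\to w}\in\mathcal P(\mathcal X)$ are
$$M_{v\to a}(x)=\frac{\prod_{b\in\partial v\setminus a}M_{b\to v}(x)}{c_{v\to a}},\qquad
M_{a\to v}(x)=\frac{\sum_{\boldsymbol x_{\partial a}:x_v=x}f(\boldsymbol x_{\partial a})\prod_{u\in\partial a\setminus v}M_{u\to a}(x_u)}{c_{a\to v}},\tag{1}$$
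where the $c$'s are normalizing constants. Since $f>0$, solutions are uniformly bounded away from zero. Put
$$z_v=\sum_x\prod_{b\in\partial v}M_{b\to v}(x),\quad z_a=\sum_{\boldsymbol x_{\partial a}}f(\boldsymbol x_{\partial a})\prod_{u\in\partial a}M_{u\to a}(x_u),\quad z_e=\sum_xM_{v\to a}(x)M_{a\to v}(x).$$
Under (1), $z_v=c_{v\to a}z_e$ and $z_a=c_{a\to v}z_e$.

Let $\pi=(\pi_{\rm v},\pi_{\rm f})$ be a pair of probability measures on $\mathcal P(\mathcal X)$. In the expectation $\langle\cdot\rangle$, the marks are uniform and the incoming messages are independent, with law $\pi_{\rm v}$ from variable nodes and $\pi_{\rm f}$ from factor nodes. Let $\mathsf{FP}_s$ be the set of $\pi$ such that, for all bounded measurable $\varphi$,
$$\int\varphi\,d\pi_{\rm v}=\frac{\langle c_{v\to a}^s\varphi(M_{v\to a})\rangle}{\langle c_{v\to a}^s\rangle},\qquad \int\varphi\,d\pi_{\rm f}=\frac{\langle c_{a\to v}^s\varphi(M_{a\to v})\rangle}{\langle c_{a\to v}^s\rangle},\tag{2}$$
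with outgoing messages given by (1). This is the reweighted recursion of Mézard and Parisi [16] with parameter $s$. The replica symmetric functional is
$$\Psi_s(\pi)=\log\langle z_v^s\rangle+\frac lr\log\langle z_a^s\rangle-l\log\langle z_e^s\rangle.$$

Each $\pi\in\mathsf{FP}_s$ defines an invariant process $(A,X)$ on $T$, where $A=(D,M)$ consists of the marks and messages and $X$ consists of the spins. For a finite connected node set $S$, let $Z_S$ be its partition function, with the entering messages as boundary weights.

- The marks in $S$ and the entering messages have the law $\langle\cdot\rangle$ reweighted by $Z_S^s$.
- The other messages on edges touching $S$ follow from (1).
- Given $A$, the spins in and adjacent to $S$ have the Gibbs law normalized by $Z_S$.

These laws are consistent by (2), because adding a neighbor $u$ of $w\in S$ multiplies $Z_S$ by $c_{u\to w}$.

Call $\pi$ **endogenous** if the messages are almost surely measurable functions of $(D,X)$. Write $\mathsf{FP}^*_s$ for the set of endogenous fixed points.

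## III. Real moments of the partition function

**Theorem 1.** *For all $l,r\ge2$, every strictly positive $f$ on a finite alphabet and every real $s>1$,*
$$\lim_{N\to\infty}\frac1N\log\mathbb E[Z^s]=\max_{\pi\in\mathsf{FP}^*_s}\Psi_s(\pi).$$
*In particular, the limit exists, $\mathsf{FP}_s^*$ is nonempty, and the maximum is attained.*

Section IV proves the lower bound and Section V completes the proof. We write $\overline\phi$ and $\underline\phi$ for the upper and lower limits of $N^{-1}\log\mathbb E[Z^s]$. For the process of a fixed point, put
$$\mathcal E=\frac lr\mathbb E\log f(X_{\partial a}),\qquad H_{\rm B}=\frac lrH(X_{\partial a}\mid A)-(l-1)H(X_v\mid A).$$

## IV. Contribution of a fixed point

In this section $\pi\in\mathsf{FP}_s$ is arbitrary unless stated otherwise. Let $\xi=(D,X)$, possibly enlarged by independent i.i.d. bits at the variable nodes. All $\sigma$-fields are taken modulo null sets.

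**Lemma 2.** *The restrictions of $\xi$ to the two sides of $e$ have density $g\cdot\hat g$ with respect to the product of their laws. Here $g$ and $\hat g$ are bounded $\ell^2$-valued functions of the respective sides, and their inner product $g\cdot\hat g$ is bounded away from zero.*

The proof is in Appendix A. Removing one side at a time shows that the value at a node and the sides entering it also have a density, bounded above and below, with respect to the product of their laws.

Martingale convergence under this product measure has two consequences, which we use freely. Mutual informations between sub-$\sigma$-fields of different sides are finite and continuous along monotone sequences. Decreasing intersections commute with joins over different sides.

A *family* $\mathcal S$ assigns to each directed edge, equivariantly, a sub-$\sigma$-field $\mathcal S_{u\to w}$ of the $\sigma$-field of $\xi$ on its side. We also fix *marks* $K$, where $K_a=D_a$ and $K_v$ is a function of $\xi_v$. We write $K=D$ when $K_v$ is trivial. The *update* of a family is
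$$\mathcal S^+_{u\to w}=\sigma(K_u)\vee\bigvee_{u'\in\partial u\setminus w}\mathcal S_{u'\to u}.$$
The family is a *supersolution* if $\mathcal S^+\subseteq\mathcal S$, a *subsolution* if $\mathcal S\subseteq\mathcal S^+$, and *stationary* if both hold.

Let $\mathrm{TC}(Y_1,\dots,Y_k)=\sum_iI(Y_i;Y_{<i})$, and let $\mathcal S_{\to u}$ list the $\sigma$-fields entering $u$. Define
$$\Sigma_K(\mathcal S)=H(K_v)-\mathrm{TC}(K_v,\mathcal S_{\to v})-\frac lr\mathrm{TC}(K_a,\mathcal S_{\to a})+l\,I(\mathcal S_{v\to a};\mathcal S_{a\to v}).$$
Let $\Sigma(X)$ be the value when $K_v=X_v$ and each $\sigma$-field is generated by all of $(D,X)$ on its side.

**Lemma 3.** *Suppose $\pi$ is endogenous. Let $\mathcal A_{u\to w}$ be generated by the marks $D$ on the side of $u\to w$ and by the messages sent from that side in the direction of $w$. Then $\mathcal A$ is a family and a supersolution for $K=D$, and*
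$$\Sigma_D(\mathcal A)=\Psi_s(\pi)-s(H_{\rm B}+\mathcal E),\qquad\Sigma(X)=\Sigma_D(\mathcal A)+H_{\rm B}.$$

The proof is in Appendix A.

We now relate $\Sigma_K$ to counting. A *labeling* of $G$ assigns to each edge an element of a fixed finite set. We always require the label to include the number of the edge's factor socket. The *type* of a labeling is the pair of empirical laws of the label tuples around variable nodes and around factor nodes.

For a type, or for an invariant labeling $W$ of $T$, put
$$F(W)=H(W_{\partial v})+\frac lr\bigl(H(W_{\partial a})-\log r\bigr)-lH(W_e).$$

**Lemma 4.**

(a) *The expected number of labelings of a given type is at most $e^{NF+O(\log N)}$.*

(b) *For each invariant $W$ there are types converging to that of $W$ whose expected numbers of labelings are $e^{NF(W)+o(N)}$.*

(c) *Suppose that a set of graphs has probability $e^{N\rho+o(N)}$. Suppose that, uniformly over this set, each graph has a random labeling of entropy at least $N\gamma-o(N)$ whose type converges in probability to that of $W$. Then $\rho+\gamma\le F(W)$.*

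The proof is in Appendix B. A labeling of $T$ is *local* if it is equivariant and $W_e$ depends on finitely many coordinates of $\xi$.

**Lemma 5.**

(a) *If $W^R_e$ is the restriction of $(D,X)$ to the radius-$R$ neighborhood of $e$, then $F(W^R)\to\Sigma(X)$.*

(b) *Let $\mathcal T$ be a supersolution or a subsolution for marks $K$, and let $\varepsilon>0$. There is a local labeling $W$ that includes the marks of both endpoints of each edge and satisfies $F(W)\le\Sigma_K(\mathcal T)+\varepsilon$.*

The proof is in Appendix C.

**Lemma 6.** *For every supersolution $\mathcal T$ of $\xi=(D,X)$ with marks $D$,*
$$\underline\phi\ge s\bigl(\Sigma(X)+\mathcal E\bigr)-(s-1)\Sigma_D(\mathcal T).\tag{3}$$
*Consequently $\underline\phi\ge\Psi_s(\pi)$ for every $\pi\in\mathsf{FP}_s^*$.*

*Proof.* Take $W$ from Lemma 5(b). Being local, it can be evaluated on any assignment of any graph. Let $\mathcal G$ be the event that some assignment has a $W$-labeling whose type lies in a small neighborhood of the type of $W$. By Lemma 4(a), for large $N$,
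$$\mathbb P(\mathcal G)\le e^{N(\Sigma_D(\mathcal T)+2\varepsilon)}.$$

Apply Lemma 4(b) to $W^R$, where $R$ exceeds the range of $W$. In each labeling counted there, the windows are mutually consistent at all but $o(N)$ nodes. The labeling therefore agrees, outside $o(N)$ edges, with the window labeling of an assignment. This assignment has weight $e^{N\mathcal E+o(N)}$, witnesses $\mathcal G$, and arises from at most $e^{o(N)}$ labelings. Thus
$$\mathbb E[Z1_{\mathcal G}]\ge e^{N(F(W^R)+\mathcal E)-o(N)}.$$

Hölder's inequality gives $\mathbb E[Z^s]\ge\mathbb E[Z1_{\mathcal G}]^s/\mathbb P(\mathcal G)^{s-1}$. Letting $R\to\infty$ and $\varepsilon\to0$ proves (3). For the last claim, take $\mathcal T=\mathcal A$ and use Lemma 3. ∎

## V. Graphs that dominate the moment

**Lemma 7.** *There are $\pi\in\mathsf{FP}_s$, numbers $\rho,\gamma$, and a subsequence of $N$ with the following properties. First,*
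$$\overline\phi=\rho+s(\gamma+\mathcal E).$$
*Second, there are sets $\mathcal G_N$ of probability $e^{N\rho+o(N)}$ such that each $G\in\mathcal G_N$ carries messages and a probability measure $\mu$ on assignments which satisfy the following, uniformly in $G$.*

(i) *The entropy of $\mu$ is $N\gamma+o(N)$.*

(ii) *The empirical law of marks and messages converges to the law of $A$. Under $\mu$, the spins in fixed-radius neighborhoods of two independent uniform edges are asymptotically independent, with the Gibbs laws prescribed by the messages. The error is measured in total variation, averaged over the two edges.*

(iii) *Let $U$ contain each variable node independently with probability $\delta=1/j$, $j\ge2$. Then*
$$H_\mu(X_U\mid U)\ge\delta N\bigl(H(X_v\mid A)-\varepsilon_j\bigr)-o(N),\qquad\text{where }\varepsilon_j\to0.$$

The proof is in Appendix D.

To compare this with (3), give the nodes of $T$ heights $\eta_u$ whose increments along edges are i.i.d. standard Gaussians, independent of $(A,X)$. Let $X_<=(X_u:\eta_u<\eta_v)$, and put
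$$h=H(X_v\mid D,\eta,X_<),\qquad h_A=H(X_v\mid A,\eta,X_<).$$
For fixed $\eta$, let $\mathcal S^t_{u\to w}$ be generated by the marks $D$ on the side of $u\to w$ and by the spins on that side with height at most $t$.

**Lemma 8.** *Let $\pi\in\mathsf{FP}_s$.*

(a) *The $\sigma$-fields $\mathcal B_{u\to w}=\bigcap_t\mathcal S^t_{u\to w}$ are the same for almost all $\eta$. They form a stationary family for marks $D$, and $\Sigma_D(\mathcal B)\le\Sigma(X)-h$.*

(b) $H_{\rm B}\le h_A\le h$.

The proof is in Appendix E.

*Proof of Theorem 1.* Take the objects of Lemma 7. By (ii) and Chebyshev's inequality, the types of the random labelings used below converge in probability to their values on the tree.

**Step 1: two entropy bounds.** Apply Lemma 4(c) to the $W^R$-labeling of a sample from $\mu$. Letting $R\to\infty$ gives
$$\rho+\gamma\le\Sigma(X).\tag{4}$$

Next take $k$ independent samples from $\mu$. Label each edge by the $k$ spins at its variable node and by a finite quantization $\bar A_e$ of the mark and incoming messages at its endpoints. Choose the quantization with null cell boundaries, and so fine that replacing $A$ by $\bar A_e$ raises $H(X_v\mid A)+\frac lrH(X_{\partial a}\mid A)$ by at most $\varepsilon$.

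Bound the two node entropies in $F$ from above by subadditivity given $\bar A$. Bound the edge entropy from below by $kH(X_v\mid A)$. Lemma 4(c) then gives $\rho+k\gamma\le C_\varepsilon+k(H_{\rm B}+\varepsilon)$. Letting $k\to\infty$ and then $\varepsilon\to0$,
$$\gamma\le H_{\rm B}.\tag{5}$$

**Step 2: the bounds meet.** By (4), (5), Lemma 8 and (3),
$$\begin{aligned}
\overline\phi&=(\rho+\gamma)+(s-1)\gamma+s\mathcal E\\
&\le\Sigma(X)+(s-1)h+s\mathcal E\\
&\le s(\Sigma(X)+\mathcal E)-(s-1)\Sigma_D(\mathcal B)\le\underline\phi.
\end{aligned}$$
So the limit exists. Since $s>1$, every inequality used is an equality:
$$\gamma=H_{\rm B}=h_A=h,\qquad\rho=\Sigma_D(\mathcal B),\qquad\overline\phi=\Sigma(X)+(s-1)H_{\rm B}+s\mathcal E.\tag{6}$$

**Step 3: $\pi$ is endogenous.** Put $\mathcal B_v=\bigvee_{a'\in\partial v}\mathcal B_{a'\to v}$, and let
$$b_v=\mathbb P(X_v\in\cdot\mid A),\qquad\beta_v=\mathbb P(X_v\in\cdot\mid\mathcal B_v).$$

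Because $h_A=h$, for almost every $\eta$ the conditional law of $X_v$ given $(A,X_<)$ equals its conditional law given $(D,X_<)$. Fix typical increments away from $v$. Let the $l$ increments from $v$ to its neighbors increase to $+\infty$ through typical values. Then $\sigma(D,X_<)$ decreases to $\mathcal B_v$. Taking conditional expectations given $A$ and passing to the limit yields
$$b_v=\mathbb E[\beta_v\mid A].\tag{7}$$

Now add to $\xi$ an independent Bernoulli($\delta$) set $U$, with $\delta=1/j$. Let $K_v$ record whether $v\in U$ and, if so, the value of $X_v$. The family $\mathcal B$ is a subsolution for these marks. Writing $H_2$ for the binary entropy, (6) gives
$$\Sigma_K(\mathcal B)=\Sigma_D(\mathcal B)+H(K_v\mid\mathcal B_v)=\rho+H_2(\delta)+\delta H(X_v\mid\mathcal B_v).$$

Evaluate the labeling of Lemma 5(b) on $U$ and a sample from $\mu$. This labeling determines $(U,X_U)$. Lemmas 4(c) and 7(iii) therefore give
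$$\rho+H_2(\delta)+\delta\bigl(H(X_v\mid A)-\varepsilon_j\bigr)\le\Sigma_K(\mathcal B).$$
Letting $j\to\infty$, we obtain $H(X_v\mid A)\le H(X_v\mid\mathcal B_v)$. By (7) and the strict concavity of entropy, $b_v=\beta_v$ almost surely. So every variable belief $b_u$ is a function of $(D,X)$.

The factor belief is proportional to $f\prod_uM_{u\to a}$. It is the unique minimizer of the divergence from $f$ among laws with marginals $(b_u)_{u\in\partial a}$, so it too is a function of $(D,X)$. Dividing it by $f$ and normalizing recovers the messages $M_{u\to a}$, and (1) recovers the others. Hence $\pi\in\mathsf{FP}_s^*$.

Lemma 3 now turns the last identity in (6) into $\overline\phi=\Psi_s(\pi)$. Together with Lemma 6, this proves the theorem. ∎

## VI. Applications

Mori's theorem [1] states that $\phi(1):=\lim N^{-1}\log\mathbb E[Z]$ is the maximum of
$$\log\sum_x\hat m(x)^l+\frac lr\log\sum_{\boldsymbol x}f(\boldsymbol x)\prod_im(x_i)-l\log\sum_xm(x)\hat m(x)\tag{8}$$
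over probability vectors satisfying
$$m\propto\hat m^{l-1},\qquad\hat m(x)\propto\sum_i\sum_{\boldsymbol x:x_i=x}f(\boldsymbol x)\prod_{j\ne i}m(x_j).\tag{9}$$
With alphabet $\mathcal X^n$ and factor $f^{\otimes n}$, it gives the exponent of $\mathbb E[Z^n]$.

**Corollary 9.** *Let $f>0$ and let $n\ge2$ be an integer. Then*
$$\lim_{N\to\infty}\frac1N\log\mathbb E[Z^n]=\max_{\pi\in\mathsf{FP}_n}\Psi_n(\pi).$$
*Moreover, the maximum of (8) on $\mathcal X^n$ is attained at messages of the replica symmetric form*
$$m=\int M^{\otimes n}d\pi_{\rm v}(M),\qquad\hat m=\int M^{\otimes n}d\pi_{\rm f}(M).$$

*Proof.* Let $\pi\in\mathsf{FP}_n$. Taking $\varphi(M)=\prod_{i\le n}M(x^{(i)})$ in (2) shows that these mixtures solve (9) for $f^{\otimes n}$. Their value (8) is $\Psi_n(\pi)$, which is therefore at most the limit. By Theorem 1, equality holds for some $\pi$. ∎

In [1], equality of the quenched and annealed free energies is derived for permutation-invariant factors, assuming that the replica symmetric solution is valid. Theorem 1 gives a sufficient condition that involves only fixed points.

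**Corollary 10.** *Let $f>0$. Suppose that, for some $s>1$, $\Psi_s(\pi)\le s\phi(1)$ for all $\pi\in\mathsf{FP}_s^*$. Then $N^{-1}\mathbb E[\log Z]\to\phi(1)$.*

*Proof.* Hölder's inequality gives
$$\tfrac12\mathbb E[Z]\le\mathbb E[Z^s]^{1/s}\,\mathbb P\bigl(Z\ge\tfrac12\mathbb E[Z]\bigr)^{1-1/s},$$
so this probability is $e^{-o(N)}$. Switching two edges changes $\log Z$ by a bounded amount. By Azuma's inequality, deviations of $\log Z$ of order $N$ have exponentially small probability. Hence $\mathbb E[\log Z]\ge N\phi(1)-o(N)$. Jensen's inequality gives the reverse bound. ∎

## VII. Conclusion

For strictly positive factors on regular ensembles, every real moment of order $s>1$ is given by the replica symmetric functional at the best endogenous fixed point. We have not treated factors with zeros, irregular or Poisson ensembles, or $s<1$. Whether the endogeny restriction can be dropped for non-integer $s$ is left open.

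## Appendix A. Proof of Lemmas 2 and 3

The *message data* of a side are its marks and the messages sent from its nodes toward the deleted edge. If $S$ contains both ends of $e$, then $Z_S$ is $z_e$ times the product of the normalizers $c$ directed toward $e$.

Hence there are laws $\lambda,\hat\lambda$ for the message data of variable sides and factor sides, with top messages of laws $\pi_{\rm v},\pi_{\rm f}$, such that $A$ has the densities
$$\frac{z_e^s}{\langle z_e^s\rangle},\qquad\frac{z_v^s}{\langle z_v^s\rangle},\qquad\frac{z_a^s}{\langle z_a^s\rangle}\tag{10}$$
with respect to $\lambda\otimes\hat\lambda$, $\hat\lambda^{\otimes l}$ and $\mathrm{uniform}\otimes\lambda^{\otimes r}$, respectively.

Extend $\lambda,\hat\lambda$ to laws $\Lambda,\hat\Lambda$ by sampling the spins of the side from its Gibbs law, with a uniform message entering through the deleted edge. On a factor side, discard the spin at the deleted edge. Given the retained data, the discarded spin equals $X_v$ with probability
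$$\kappa_e=\frac{f(X_{\partial a})}{\sum_xf(X_{\partial a}\text{ with }x\text{ in place of }X_v)}.$$
Therefore $(A,X)$ has the densities
$$\frac{z_e^{s-1}\kappa_e}{\langle z_e^s\rangle},\qquad\frac{z_v^{s-1}\prod_{e'\ni v}\kappa_{e'}}{\langle z_v^s\rangle},\qquad\frac{z_a^{s-1}f(X_{\partial a})}{\langle z_a^s\rangle}\tag{11}$$
with respect to $\Lambda\otimes\hat\Lambda$, $\mathrm{counting}\otimes\hat\Lambda^{\otimes l}$ and $\mathrm{uniform}\otimes\Lambda^{\otimes r}$.

*Proof of Lemma 2.* The first density in (11) is bounded above and below. The function $z_e^{s-1}$ is smooth near the compact range of the two messages. It extends to a smooth periodic function, whose Fourier series is absolutely summable. Also, $\kappa_e$ is a finite sum of products of a function of $X_v$ and a function of the other side.

So the density is an inner product of bounded $\ell^2$-valued functions of the two sides. This form is preserved when we integrate out the messages, divide by the two marginal densities, and add independent bits. ∎

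*Proof of Lemma 3.* By endogeny, the message data of a side are a function of $(D,X)$ on both sides. This identity also holds under the equivalent product measure. By Fubini's theorem, we may freeze the opposite side at a typical value. So the data are a function of $(D,X)$ on their own side, and $\mathcal A$ is a family. It is a supersolution by definition.

For any product reference measure, a total correlation equals the divergence of the joint law minus the divergences of the marginals. In $\Sigma_K$, the marginal divergences of the sides cancel. Put
$$B=\mathbb E\log z_v+\frac lr\mathbb E\log z_a-l\,\mathbb E\log z_e.$$
Then (10) gives $\Sigma_D(\mathcal A)=\Psi_s-sB$. Since $(D,X)$ on a side determines its message data, (11) gives $\Sigma(X)=\Psi_s-(s-1)B-\mathcal E$. Here the terms $\log\kappa$ cancel.

Finally, write
$$H_{\rm B}=H(X_v\mid A)+\frac lrH(X_{\partial a}\mid A)-lH(X_v\mid A).$$
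Evaluate the three terms with the beliefs normalized by $z_v$, $z_a$ and $z_e$, respectively. The logarithms of the messages cancel, leaving $H_{\rm B}=B-\mathcal E$. ∎

## Appendix B. Proof of Lemma 4

Read the tuples in socket order. Prescribe their counts $t_{\rm v}$ at variable nodes and $t_{\rm f}$ at factor nodes, with common label counts $n_w$. As in [1], the expected number of labelings with these counts is
$$\binom N{t_{\rm v}}\binom{lN/r}{t_{\rm f}}\frac{\prod_wn_w!}{(lN)!}.$$

Averaging over cyclic rotations cannot decrease the entropy at variable nodes. At factor nodes it adds exactly $\log r$, because the labels include the socket numbers. There are polynomially many possible counts, so Stirling's formula proves (a).

For (b), first choose $t_{\rm f}$ to approximate the law of $W_{\partial a}$ read from socket 1. This fixes the $n_w$. Round the desired $t_{\rm v}$ down by $o(N)$ so that these counts are not exceeded, and group the remaining labels arbitrarily.

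In (c), each graph has at least $e^{N\gamma-o(N)}$ labelings with type in any fixed neighborhood of that of $W$. Now apply (a) and the continuity of $F$. ∎

## Appendix C. Proof of Lemma 5

**Three information estimates.** Enlarge the $\sigma$-fields entering a node $u$ from $\mathcal S_i$ to $\mathcal T_i$, one at a time. By the chain rule,
$$\mathrm{TC}(K_u,\mathcal T_{\to u})-\mathrm{TC}(K_u,\mathcal S_{\to u})=\sum_iI(\mathcal T_i;K_u,\mathcal T_{<i},\mathcal S_{>i}\mid\mathcal S_i).\tag{12}$$

Now let $\mathcal S\subseteq\mathcal T$ lie on one side of an edge and $\mathcal S'\subseteq\mathcal T'$ on the other. The chain rule gives
$$I(\mathcal T;\mathcal T')-I(\mathcal S;\mathcal S')=I(\mathcal T;\mathcal T'\mid\mathcal S)+I(\mathcal T;\mathcal T'\mid\mathcal S')-I(\mathcal T;\mathcal T'\mid\mathcal S,\mathcal S').\tag{13}$$

Put $p(\mathcal S)=\mathbb E|\mathbb E[g\mid\mathcal S]|^2$, and define $\hat p$ from $\hat g$ in the same way. The last term of (13) is of second order:
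$$I(\mathcal T;\mathcal T'\mid\mathcal S,\mathcal S')\le C\bigl(p(\mathcal T)-p(\mathcal S)\bigr)\bigl(\hat p(\mathcal T')-\hat p(\mathcal S')\bigr).\tag{14}$$

To see this, let $g_0,g_1$ be the conditional expectations of $g$ given $\mathcal S,\mathcal T$. Define $\hat g_0,\hat g_1$ likewise, and put $L_{ij}=g_i\cdot\hat g_j$. The left side of (14) is the divergence between the densities $L_{11}$ and $L_{10}L_{01}/L_{00}$. All $L_{ij}$ are bounded above and below, and
$$|L_{11}L_{00}-L_{10}L_{01}|\le C|g_1-g_0|\,|\hat g_1-\hat g_0|.$$
Bounding the divergence by the $\chi^2$-divergence and integrating under the product measure proves (14).

**Updates do not increase $\Sigma_K$.** Let $\mathcal T$ be a supersolution and $\mathcal S\subseteq\mathcal T$ a family. Each summand of (12) is at most the corresponding positive term on the right of (13). Hence
$$\Sigma_K(\mathcal S)\le\Sigma_K(\mathcal T)+l\,I(\mathcal T_{v\to a};\mathcal T_{a\to v}\mid\mathcal S_{v\to a},\mathcal S_{a\to v}).\tag{15}$$

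A *half-step* updates only the $\sigma$-fields leaving one type of node. Applied to a supersolution, it gives a smaller supersolution. The last term of (15) then vanishes, so $\Sigma_K$ does not increase.

Applied to a subsolution, a half-step gives a larger subsolution. The information across an edge increases by $I(\mathcal T_i;\mathcal S_i'\mid\mathcal S_i)$, where $\mathcal S'_i$ is the unchanged opposite $\sigma$-field. By the subsolution property, the corresponding summand of (12) is at least this large. So again $\Sigma_K$ does not increase.

Alternate the half-steps and pass to the limit. This shows that every supersolution contains, and every subsolution is contained in, a stationary family with no larger $\Sigma_K$.

**A finitely generated stationary family.** Append to $g$ the indicators of a countable generating algebra of its side, with square-summable weights, and pair them with zero coordinates of $\hat g$. Do the same for $\hat g$. Then
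$$P(\mathcal S)=p(\mathcal S_{v\to a})+\hat p(\mathcal S_{a\to v})$$
is bounded, strictly increasing, and continuous along monotone sequences.

Fix $\tau>0$ with $\tau\sup P\le\varepsilon/2$. Call a stationary family *admissible* if
$$\Sigma_K+\tau P\le\Sigma_K(\mathcal T)+\varepsilon/2.$$
Admissible families exist, and decreasing sequences of them have admissible intersections. Choose each member of such a sequence so that $P$ is within $1/k$ of its infimum over the admissible subfamilies of the previous member. The intersection $\mathcal M$ is then a minimal admissible family.

Choose equivariant finite-valued variables $Y^k_{u\to w}$ whose $\sigma$-fields increase to $\mathcal M_{u\to w}$. Let $\mathcal S^k_{u\to w}$ be generated by the marks $K$ on the side of $u\to w$ and by the variables $Y^k$ sent from that side in the direction of $w$. These families are supersolutions increasing to $\mathcal M$. So $\Delta_k=P(\mathcal M)-P(\mathcal S^k)\to0$. By (14) and (15),
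$$(\Sigma_K+\tau P)(\mathcal S^k)\le(\Sigma_K+\tau P)(\mathcal M)+C\Delta_k^2-\tau\Delta_k.$$

For large $k$ the last two terms have nonpositive sum. Then $\mathcal S^k$ contains an admissible family, and minimality forces $\mathcal S^k=\mathcal M$. Fix such a $k$ and put $Y=Y^k$.

**The labeling.** Let $V^R_{u\to w}$ list those generators of $\mathcal S^k_{u\to w}$ that belong to nodes within distance $R$ of $u$. Put $W_e=(V^R_{v\to a},V^R_{a\to v})$.

The labels around $u$ are in bijection with $(V^R_{\to u},K_u,Y_{u\to})$, where $Y_{u\to}$ lists the variables leaving $u$. Therefore
$$F(W)=\Sigma_K(\sigma(V^R))+H(Y_{v\to}\mid K_v,V^R_{\to v})+\frac lrH(Y_{a\to}\mid K_a,V^R_{\to a}).$$

As $R\to\infty$, the first term tends to $\Sigma_K(\mathcal M)$. The other two tend to zero because $\mathcal M$ is stationary. Fix a large $R$, and replace $Y$ by a local function that agrees with it with probability close to one. Continuity of $F$ proves (b).

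The same identity, with $K_v=X_v$ and no variables $Y$, proves (a). ∎

## Appendix D. Proof of Lemma 7

We work along a subsequence attaining $\overline\phi$ and pass to further subsequences freely.

**Step 1: pinning.** A *state* $\alpha$ consists of $G$, a list of $\theta$ factor nodes, and prescribed values for their neighbors. Let $Z_\alpha$ be the partition function restricted to those values, and let $\mu_\alpha$ be the corresponding Gibbs measure.

Choose the listed factor nodes independently and uniformly, and put $\Xi_\theta=\mathbb E\sum_{\rm values}Z_\alpha^s$. Let $Q_\theta$ be the law on states obtained by normalizing this sum.

For a measure $\mu$ on assignments, define
$$q_m(\mu)=\operatorname*{avg}_{a_1,\dots,a_m}\sum_{y}\mu(X_{\partial a_1}=y_1,\dots,X_{\partial a_m}=y_m)^s.$$
Then $\Xi_{\theta+m}/\Xi_\theta=Q_\theta[q_m]$.

Let $\mu_a$ be the law of the block $X_{\partial a}$. The tangent inequality for $t\mapsto t^s$ at $\mu_a(y)\mu_{a'}(y')$ gives
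$$q_2(\mu)\ge q_1(\mu)^2+s\operatorname{Var}_\mu\Bigl(\operatorname*{avg}_a\mu_a(X_{\partial a})^{s-1}\Bigr)\ge q_1(\mu)^2.$$
Applying this to conditioned measures and using Cauchy–Schwarz shows that $q_m(\mu)$ is log-convex in $m$, and that $\Xi_\theta$ is log-convex in $\theta$. So $q_m\ge q_1^m$, and
$$d(\theta):=\Xi_{\theta+1}/\Xi_\theta=Q_\theta[q_1]\in\bigl[|\mathcal X|^{-r(s-1)},1\bigr]$$
is nondecreasing.

We may assume that $d(\lfloor N/j\rfloor)$ converges for every $j$. Take $\theta=\lfloor N/j_N\rfloor$, with $j_N\to\infty$ slowly enough that
$$\lim_{\delta\to0}\limsup_N\,\bigl[d(\theta+\lfloor\delta N\rfloor)-d(\theta)\bigr]=0.\tag{16}$$
Write $Q=Q_\theta$. Since $\theta=o(N)$, we have $\Xi_\theta=e^{N\overline\phi+o(N)}$.

Draw $\alpha$ from $Q$. Pin $k=\lfloor\delta N\rfloor$ further uniform blocks at values sampled from $\mu_\alpha$, and let $Q'$ be the law of the resulting state $\alpha'$. Positivity of $f$ gives $Z_\alpha/Z_{\alpha'}\le e^{Ck}$. Hence
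$$\frac{dQ'}{dQ_{\theta+k}}=\Bigl(\frac{Z_\alpha}{Z_{\alpha'}}\Bigr)^{s-1}\frac{\Xi_{\theta+k}}{\Xi_\theta}\le e^{C'k}.$$
With $m=\lceil\sqrt\delta N\rceil$, it follows that
$$Q'[q_1]\le Q'[q_m]^{1/m}\le e^{C'k/m}\,d(\theta+k+m).$$

By (16), the Jensen gap $Q'[q_1]-Q[q_1]$ vanishes as $N\to\infty$ and then $\delta\to0$. The function $\sum_yt_y^s$ is strictly convex on a compact simplex. So, in the same limit, the additional pins change the marginal of a uniform block by an amount that vanishes in mean. This has two consequences.

**(P1)** Let $\Delta_j(\alpha)$ be the average mutual information under $\mu_\alpha$ between a uniform spin and $\lfloor2N/j\rfloor$ uniform blocks. Then $\lim_j\limsup_NQ[\Delta_j]=0$.

**(P2)** In $Q$-mean, a fresh uniform block is asymptotically independent under $\mu_\alpha$ of any bounded number of previously chosen spins.

For (P2), keeping only one of the additional pins shows that two uniform blocks are asymptotically independent. For a function $|\varphi|\le1$ and $\chi_a=1\{X_{\partial a}=y\}$, Cauchy–Schwarz then gives
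$$\operatorname*{avg}_a|\mathrm{Cov}(\varphi,\chi_a)|\le\Bigl(\operatorname*{avg}_{a,a'}|\mathrm{Cov}(\chi_a,\chi_{a'})|\Bigr)^{1/2}\to0.$$

**Step 2: local Gibbs structure.** Choose up to three independent uniform edges, identifying each edge by its factor socket. Let $S$ be the union of the balls of a fixed odd radius around their variable ends. The outside neighbors of $S$ are variable nodes $u_1,\dots,u_m$.

With probability $1-o(1)$, the balls and their neighbors form disjoint trees without pinned variables. Indeed, $\theta=o(N)$, and the law of $G$ under $Q$ has density at most $e^{CN}$. In the ensemble, the probability of $t=\lfloor\epsilon N\rfloor$ disjoint cycles of bounded length is at most $C^t/t!$ for small $\epsilon$, which is superexponentially small.

We claim that after the factors of $S$ are deleted, the spins $X_{u_1},\dots,X_{u_m}$ are asymptotically independent.

Choose further uniform edges $(w_i,a_i)$, for $i\le m$. Exchange the variable socket of $(w_i,a_i)$ with that of the edge from $u_i$ into $S$. On the event that all these neighborhoods are disjoint and unpinned, the operation is injective and changes $Z_\alpha$ by a bounded factor. So (P2) also holds in the switched state.

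In that state, the blocks $X_{\partial a_i}$ and the collection of spins in or adjacent to $S$ are asymptotically mutually independent. Deleting the factors of $S$ and the $a_i$ reweights these groups separately by bounded positive functions, which preserves this property. Since now $u_i\in\partial a_i$, the spins $X_{u_i}$ are asymptotically independent after the deletions.

The same deletions in the original state give the same measure. By (P2) in the original state, deleting the $a_i$ changes the law of $(X_{u_i})_i$ by $o(1)$. This proves the claim.

Define $M_{v\to a}$ as the marginal of $X_v$ after the factor $a$ is deleted, and define $M_{a\to v}$ by (1). By the claim, the messages and the spin law on $S$ agree, up to $o(1)$ in probability, with those of the forest $S$ with independent boundary spins. In particular, (1) holds asymptotically, and so does the second assertion of (ii).

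**Step 3: the fixed point equation.** Let $\nu_\alpha$ be the empirical law of marks and messages. We may assume that it converges in distribution to a random invariant law $\nu$. Almost surely, $\nu$ is supported on solutions of (1).

Exchange the variable sockets of two uniform edges $e,e'$. This does not alter the graph outside $S$. By Step 2, the following hold up to $o(1)$ in probability.

- The message data of the four sides are unchanged, to any fixed depth.
- The quantity $Z_\alpha/(z_ez_{e'})$ is multiplied by 1.
- The law $\nu_\alpha$ is unchanged. This follows by placing a third ball at a uniform edge.

The exchange is an involution preserving the uniform ensemble. Apply it to $Q$-averages of $(z_ez_{e'})^{-s}$ times continuous functions of $\nu_\alpha$ and of the four sides.

In the limit, for almost every $\nu$, the product of two copies of $z_e^{-s}\nu$ is invariant under exchanging their variable sides. Hence $z_e^{-s}\nu$ is a product measure:
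$$\nu\propto z_e^s\,\lambda\otimes\hat\lambda.$$

At a node $u$ we have $z_u=c_{u\to w}z_{(u,w)}$, and $c_{u\to w}$ does not depend on the data entering from $w$. So under the normalized measure $z_u^{-s}\nu$, each entering side is independent of the rest and has law $\lambda$ or $\hat\lambda$. At a factor node the mark is uniform, by rotation invariance.

Comparing this with the factorization at an edge shows that the law of an outgoing side is the product of the incoming laws, reweighted by $c_{u\to w}^s$. The laws $\pi$ of the top messages therefore satisfy (2). Iterating the comparison identifies $\nu$ with the law of $A$ defined by $\pi$.

**Step 4: selection.** We may assume that
$$\bigl(\nu_\alpha,\;N^{-1}\log Z_\alpha,\;(\Delta_j(\alpha))_{j\ge2}\bigr)$$
converges in distribution. By (P1) and monotonicity in $j$, the limiting $\Delta_j$ tend to zero almost surely. Choose a support point $(\nu,\ell,(\varepsilon_j))$ such that $\varepsilon_j\to0$ and $\nu$ comes from a fixed point $\pi$.

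Shrink neighborhoods of this point slowly. Discard the states for which the averaged errors of Step 2 are not small. This leaves sets of states of $Q$-probability at least $1/N$ on which all the convergences are uniform. Let $\mathcal G_N$ be the set of their graphs, and choose one such state for each graph. Then
$$\Xi_\theta/N\le|\mathcal X|^{r\theta}\,\mathbb P(\mathcal G_N)\,e^{sN\ell+o(N)},\qquad\mathbb P(\mathcal G_N)\,e^{sN\ell-o(N)}\le\mathbb E[Z^s].$$

So $\mathbb P(\mathcal G_N)=e^{N\rho+o(N)}$ with $\rho=\overline\phi-s\ell$. Property (ii) holds by construction. The entropy of $\mu_\alpha$ is $\log Z_\alpha$ minus the mean log-weight, which gives (i) with $\gamma=\ell-\mathcal E$.

For (iii), the chain rule gives
$$H_\mu(X_U\mid U)\ge\delta\sum_uH_\mu(X_u\mid X_U,U).$$
Since $1-e^{-2\delta}>\delta$, we can couple $U$ so that, with probability $1-o(1)$, it lies among the variable ends of $\lfloor2\delta N\rfloor$ uniform edges. The factor ends of these edges are uniform. So the right side is at least
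$$\delta N\Bigl(\operatorname*{avg}_uH_\mu(X_u)-\Delta_j\Bigr)-o(N).$$
By (ii), the average tends to $H(X_v\mid A)$. ∎

## Appendix E. Proof of Lemma 8

**(a)** Changing finitely many increments shifts the heights by a bounded amount, and so leaves $\bigcap_t\mathcal S^t_{u\to w}$ unchanged. Apply Kolmogorov's zero–one law to the conditional expectations of a countable dense set of functions. It shows that this intersection is the same for almost all $\eta$. The family is stationary because intersections commute with joins over sides.

Let $t$ range over a uniformly shifted grid of mesh $\delta$. For a fixed grid and fixed heights, put
$$J_{u\to w}=\sum_tI(\mathcal S^{t+\delta}_{u\to w};\mathcal S^{t+\delta}_{w\to u}\mid\mathcal S^t_{u\to w}).$$
By invariance, the mean of $J_{u\to w}$ depends only on the type of $u$. Call it $J_{\rm v}$ or $J_{\rm f}$. We telescope each term of $\Sigma$ from $t=-\infty$, which gives $\mathcal B$, to $t=+\infty$, which gives the full family.

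*Factor node.* By (12), the total correlation increases by at most $rJ_{\rm v}$.

*Variable node.* Insert $X_v$ at the start of the step with $t<\eta_v\le t+\delta$. This increases the total correlation by $I(X_v;\mathcal S^t_{\to v})$, whose mean is at most $H(X_v)-h$. By (12), the total increase is at most $lJ_{\rm f}+H(X_v)-h$.

*Edge.* By (13) and (14), the mutual information increases by at least $J_{\rm v}+J_{\rm f}$ minus
$$C\,\mathbb E\sum_t\bigl(p(\mathcal S^{t+\delta}_{v\to a})-p(\mathcal S^t_{v\to a})\bigr)\bigl(\hat p(\mathcal S^{t+\delta}_{a\to v})-\hat p(\mathcal S^t_{a\to v})\bigr).$$
Normalize $\eta_v=0$, and condition on everything except the increment along $e$. The second factor is the increment of a bounded monotone function over an interval of length $\delta$ with a Gaussian shift. Its conditional mean is $O(\delta)$. The first factors have bounded sum, so the error is $O(\delta)$.

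Adding the three contributions,
$$\Sigma(X)-\Sigma_D(\mathcal B)\ge H(X_v)-\bigl(lJ_{\rm f}+H(X_v)-h\bigr)-lJ_{\rm v}+l(J_{\rm v}+J_{\rm f})-O(\delta)=h-O(\delta).$$
Letting $\delta\to0$ proves (a).

**(b)** Since $A$ includes $D$, we have $h_A\le h$.

Let $\omega$ be jointly invariant data, including $A$, given which $X$ is Markov on the factor tree. Define $H_{\rm B}(\omega)$ like $H_{\rm B}$, conditioning on $\omega$. Let $K$ reveal the spins on an equivariant $\omega$-measurable set. We claim that
$$H_{\rm B}(\omega)-H_{\rm B}(\omega,K)\le H(K_v\mid\omega).\tag{17}$$

Condition all entropies on $\omega$, and apply finitely many half-steps to the trivial family, which is a subsolution. The monotonicity proved in Appendix C for subsolutions uses only the chain rule and invariance. So each resulting finite family $\mathcal S$ satisfies $\Sigma_K(\mathcal S\mid\omega)\le H(K_v\mid\omega)$.

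By the Markov property, the sides at a node or an edge are independent given $\omega$ and the adjacent spins. Expanding the total correlations, the single-side informations cancel, and
$$\Sigma_K(\mathcal S\mid\omega)=I(X_v;K_v,\mathcal S_{\to v}\mid\omega)+\frac lrI(X_{\partial a};\mathcal S_{\to a}\mid\omega)-l\,I(X_v;\mathcal S_{v\to a},\mathcal S_{a\to v}\mid\omega).$$
As the number of half-steps grows, this tends to the left side of (17). This proves the claim.

Now let $L$ be an integer and let $\zeta$ be an independent uniform variable on $[0,L)$. Define the invariant levels
$$\Theta_u=\bigl\lfloor L\,((\eta_u+\zeta)\bmod L)\bigr\rfloor\in\{0,\dots,L^2-1\}.$$
Start from $A$, the increments and the levels, and reveal the spins one level at a time. The Markov property is preserved, and the Bethe entropy ends at zero. Summing (17) over the levels gives
$$H_{\rm B}\le H\bigl(X_v\mid A,\eta,\Theta,(X_u:\Theta_u<\Theta_v)\bigr).$$

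On any fixed ball around $v$, the sets $\{u:\Theta_u<\Theta_v\}$ and $\{u:\eta_u<\eta_v\}$ coincide with probability tending to one as $L\to\infty$. Drop the spins outside the ball from the conditioning, let $L\to\infty$, and then let the radius grow. This gives $H_{\rm B}\le h_A$. ∎
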